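\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Private Retrieval of at Least Half of the Files from Coded, Colluding, Robust and Byzantine Servers:\\ A Converse for All Schemes and Two Families of Exact Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error private retrieval of $P$ out of $M$ separately MDS-coded files from $N$ servers, of which $T$ may collude, $U$ are unresponsive and $B$ are Byzantine. Let $K$ be the dimension of the code, $n=N-U-2B$, and $P\ge M/2$; this includes retrieving one of two files. We prove that every scheme, linear or not, has rate at most
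$\frac{n}{N-U}\big(1+\frac{M-P}{P}\rho^*\big)^{-1}$, where $\rho^*=\frac{K+T-1}{n}-\frac{K(T-1)}{n^2}$.
This is the exact capacity in two families. If $n$ divides $K(T-1)$, it is the capacity of every generalized Reed--Solomon (GRS) code. If $T-1$ divides $n$ and $\gcd(K,\frac{n}{T-1})>1$, it is attained by a new scheme on folded Reed--Solomon codes. For all $K<n$ and $2\le T\le n$, every GRS code comes within a factor $1+1/n$ of the bound.
\end{abstract}

\section{Introduction}
In private information retrieval (PIR), introduced by Chor et al.~\cite{chor}, a user downloads data from several servers and hides from them which data are wanted. When the files are long, a scheme is judged by its rate, the number of desired symbols obtained per downloaded symbol. The supremum of the rates is the capacity.

In MDS-TPIR, each of $M$ files is spread over $N$ servers by an $(N,K)$ MDS code, and any $T$ servers may compare their queries. The capacity is $(1+\rho+\cdots+\rho^{M-1})^{-1}$ with $\rho=\frac{K+T-1}{N}$ if $K=1$ or $T=1$~\cite{sj1,sj2,bu-coded}. Freij-Hollanti et al.~\cite{fghk} conjectured this formula in general. For GRS codes with $N\ge KT$ it is the best rate of linear schemes of full support-rank, in which the nonzero query vectors that $T$ servers receive for any one file are linearly independent~\cite{oneshot,hflh,sz}. Sun and Jafar~\cite{sj3} refuted the conjecture at $(M,N,T,K)=(2,4,2,2)$, where they achieved the rate $3/5$ and proved the upper bound $8/13$. They also found the two-file capacity for $K=N-1$ and for $(N,T,K)=(4,3,2)$. Sun, Tao, Xu and Zhang~\cite{stxz} extended the counterexample to all $N\ge K+2$, and for $M=K=T=2$ they determined the best rate of linear schemes on GRS codes. Apart from the cases in~\cite{sj3}, we know of no published capacity with $1<K,T<N$ and finite $M$ that allows nonlinear schemes.

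Robust (unresponsive) and Byzantine servers were treated in~\cite{sj2,bu-byz} for replicated storage and in~\cite{taj} for coded storage. The simultaneous retrieval of $P$ files was treated in~\cite{bu-multi,zg}. Sun and Zhang~\cite{sz} recently combined these features in the U-B-MDS-TPIR problem. Put
\begin{equation}\label{eq:R}
n=N-U-2B,\qquad \rho_0=\frac{K+T-1}{n},\qquad
\cR(\rho)=\frac{n}{N-U}\Big(1+\frac{M-P}{P}\,\rho\Big)^{-1}.
\end{equation}
For GRS codes with $n\ge KT$, they proved that the best single-file rate of linear, full support-rank schemes is $\frac{n}{N-U}(1+\rho_0+\cdots+\rho_0^{M-1})^{-1}$. They also achieved the multi-file rate $\cR(\rho_0)$, and showed that it is optimal when $P\ge M/2$ and $K=1$ or $T=1$. They asked for the capacity with $K,T>1$ when both linearity and full support-rank are dropped.

We answer this question for $P\ge M/2$, exactly in two families of parameters and within a factor $1+1/n$ in general. We assume $K<n$ and $2\le T\le n$ throughout. The quantity that replaces $\rho_0$ is
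\begin{equation}\label{eq:rho}
\rho^*=1-\Big(1-\frac Kn\Big)\Big(1-\frac{T-1}{n}\Big)=\rho_0-\frac{K(T-1)}{n^2}.
\end{equation}
Our results are the following.
\begin{itemize}
\item For $P\ge M/2$, no zero-error scheme has rate above $\cR(\rho^*)$ (Theorem~\ref{thm:converse}). The answers and the storage code may be nonlinear.
\item If $P\ge M/2$, $T-1$ divides $n$, and $\gcd(K,\frac{n}{T-1})>1$, then the capacity is $\cR(\rho^*)$, and a folded Reed--Solomon code attains it (Theorem~\ref{thm:folded}). For $T=2$ the condition is just $\gcd(K,n)>1$.
\item If $P\ge M/2$ and $n$ divides $K(T-1)$, then every GRS code has capacity $\cR(\rho^*)$. With no divisibility condition, every GRS code admits a scheme within a factor $1+1/n$ of this value (Theorem~\ref{thm:grs}).
\end{itemize}

Thus, for $K\ge2$ and $P\ge M/2$, the capacity is known whenever one of $n$ and $K(T-1)$ divides the other. It is also known in every large-system limit: if $K/n\to\kappa$ and $T/n\to\tau$, then coding and collusion together cost $\kappa+\tau-\kappa\tau$ rather than $\kappa+\tau$.

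Folding gives a strict gain. For $M=K=T=2$, $U=B=0$ and every even $N\ge4$, the capacity is $\frac{N^2}{N^2+3N-2}$. This exceeds the optimum $\frac{N^2-N}{N^2+2N-4}$ of linear schemes on GRS codes~\cite{stxz}, and at $N=4$ it meets the upper bound of~\cite{sj3}. Our bound is not tight for all parameters, as the known cases $K=1$ and $K=n-1$ show. For $P<M/2$ we obtain an upper bound but no exact capacity.

The proofs draw on several earlier ideas. The converse combines the copy construction of Zhang and Yeung~\cite{zy} with an entropic analogue of the Harder--Narasimhan filtration~\cite{hn}. Copies of random variables were used for PIR by Tian~\cite{tian}, and the optimization over auxiliary variables that defines our filtration is of the kind used for strong data processing inequalities~\cite{agkn}. Our schemes follow the disguise-and-squeeze framework of~\cite{sj3,stxz} and align interference through products of polynomials, as in~\cite{fghk}. Exterior products appear in an $\epsilon$-error PIR scheme in~\cite{stxz} and in regenerating codes~\cite{dlw}. The privacy of the folded scheme is an instance of Gale duality~\cite{ep}.

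\section{Preliminaries}
We write $[a:b]=\{a,\dots,b\}$ and $[a]=[1:a]$. A set used as a subscript selects the corresponding entries of a tuple. The relation $X\sim Y$ means equality in distribution, and $\F[x]_{<a}$ is the space of polynomials of degree less than $a$. Throughout,
\[
t=T-1,\qquad 1\le K<n,\qquad 2\le T\le n,\qquad 1\le P<M.
\]

\subsection{Problem setting}
We use the model of~\cite{sz}. The files $W^{[1]},\dots,W^{[M]}$ are independent and uniform on $\F_q^L$, and entropies are in $q$-ary units. For each $m$, server $i$ stores a share $W^{[m]}_i\in\F_q^{L/K}$, which is a function of $W^{[m]}$. Any $K$ shares determine the file.

A \emph{demand} is a set $\cP\subseteq[M]$ of size $P$. The user draws queries $Q^{[\cP]}_1,\dots,Q^{[\cP]}_N$ from finite sets, independently of the files. The truthful answer $A_i^{[\cP]}$ is a fixed function of the query and the shares of server $i$. Some $U$ servers stay silent, and $B$ of the others, unknown to the user, send arbitrary strings of the prescribed length. We require:
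\begin{itemize}
\item[] [Correctness] The user always recovers the files $W^{[m]}$, $m\in\cP$.
\item[] [Privacy] For every set $\cT$ of $T$ servers, the law of $Q_{\cT}^{[\cP]}$ does not depend on $\cP$.
\end{itemize}
The rate is
\[
R=\frac{PL}{D},\qquad D=\max_{\cP}\ \max_{|\mathcal U|=U}\ \sum_{i\notin\mathcal U}H(A_i^{[\cP]}).
\]
The \emph{capacity of a code} is the supremum of $R$ when the files consist of any number of stripes, each encoded by that code. As in~\cite{sj3}, \emph{the capacity} $C$ is the supremum over all MDS codes.

\subsection{Preparations}
The necessity in the next lemma is due to~\cite{bu-byz}; see also \cite[Lemma IV.1]{sz}.

\begin{lemma}\label{lem:dec}
A scheme is correct if and only if, for every possible tuple of queries, the truthful answers of any $n$ servers determine the desired files.
\end{lemma}
\begin{IEEEproof}
Two file sets that both explain the received answers with at most $B$ errors have the same truthful answers at $n$ or more servers. This proves sufficiency. Conversely, let two file sets have the same truthful answers at $n$ servers. Silence $U$ of the other servers, let $B$ answer according to the first file set, and let the last $B$ answer according to the second. Both file sets explain these answers, so their desired files must agree.
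\end{IEEEproof}

If the storage code is linear and $\F$ is an extension of $\F_q$ of degree $j$, then $j$ stripes form one stripe of the code with the same generator matrix over $\F$. We may therefore pass to an extension field without changing the stored data. In particular, by the Schwartz--Zippel lemma~\cite{schwartz}, we may always choose a point at which finitely many given nonzero polynomials do not vanish.

\begin{definition}[Folded Reed--Solomon codes~\cite{gr}]\label{def:frs}
Let $q>sN$, let $\omega$ be a primitive element of $\F_q$, and put
\[
\beta_i=\omega^{s(i-1)},\qquad \Omega_i=\{\beta_i,\omega\beta_i,\dots,\omega^{s-1}\beta_i\},\qquad i\in[N].
\]
In the $s$-folded Reed--Solomon code, a stripe is a polynomial of degree less than $sK$, and server $i$ stores its values on $\Omega_i$.
\end{definition}

The sets $\Omega_i$ are disjoint, so this is an $(N,K)$ MDS code. We write $\Omega_{\cS}=\bigcup_{i\in\cS}\Omega_i$ and $\Omega=\Omega_{[N]}$. For a GRS code with evaluation points $\alpha_i$, we use the same notation with $s=1$ and $\Omega_i=\{\alpha_i\}$. Its multipliers play no role, since each server can divide by its own.

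\begin{definition}[Query patterns]\label{def:pattern}
Let the storage code be linear. Fix a \emph{block} of stripes that contains $L_0=nd$ symbols of a finite field $\F$. A \emph{pattern} $V=(V_1,\dots,V_N)$ assigns to each server a linear map from its share of the block to $\F^d$.
\begin{enumerate}
\item[(i)] The pattern is \emph{complete} if the outputs of any $n$ servers determine the block.
\item[(ii)] It is \emph{$\Delta$-aligned} if all its output tuples lie in a subspace $\cJ\subseteq(\F^d)^N$ with the following property: for $j\le n$, the projection of $\cJ$ to $j$ servers has a dimension $\Delta_j$ that depends only on $j$, and $\Delta_n=\Delta$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:poly}
Suppose that the output of server $i$ consists of the vectors $\mathbf E_x(p_1(x),\dots,p_{d/s}(x))^\top$, $x\in\Omega_i$. Here the $\mathbf E_x$ are fixed invertible matrices, and the $p_l$ are polynomials, depending on the block, with $\deg p_l<\delta_l\le sn$. Then the pattern is $(\sum_l\delta_l)$-aligned, with $\Delta_j=\sum_l\min(sj,\delta_l)$.
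\end{remark}

The next lemma is the squeezing step of~\cite{sj3,stxz}, in a form that tolerates faults. The matrix $\mathbf D$ is used as in~\cite{bu-multi,zg,sz}.

\begin{lemma}\label{lem:squeeze}
Let $V$ and $V'$ be random patterns such that $V$ is always complete and $V'$ is always $\Delta$-aligned. Then there is a correct linear scheme in which a file has $nL_0$ symbols of an extension of $\F$ and every server sends $PL_0+(M-P)\Delta$ such symbols. Its rate is at least $\cR(\Delta/L_0)$.

If $V_\cT$ and $V'_\cT$ are within total variation distance $\epsilon$, then the queries of the servers in $\cT$ under any two demands are within distance $M\epsilon$. In particular, the scheme is private if $V_\cT\sim V'_\cT$ for all sets $\cT$ of size $T$.
\end{lemma}
\begin{IEEEproof}
Let each file consist of $n$ blocks. The user draws one pattern for each file, independently, from the law of $V$ for desired files and from the law of $V'$ for the others. Server $i$ receives the $i$-th map of each pattern. This gives the statements on privacy.

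Server $i$ applies its map for file $m$ to all $n$ blocks and obtains a vector $\mathbf y_i^{[m]}$ of length $L_0$. We choose public $\Delta\times L_0$ matrices $\mathbf C_i$ as follows. Consider a value of $V'$, its space $\cJ$, and a set $\cS$ of $n$ servers. For a file queried with this value, $(\mathbf y_i)_{i\in\cS}$ lies in the direct sum of $n$ copies of the projection $\cJ_\cS$, which has dimension $n\Delta$. We want the map
\[
(\mathbf y_i)_{i\in\cS}\longmapsto(\mathbf C_i\mathbf y_i)_{i\in\cS}
\]
to be bijective on this space. Its determinant is a nonzero polynomial in the entries of the $\mathbf C_i$. To see this, use a different cyclic shift of an ordering of $\cS$ for each block. In each block, choose an information set of $\cJ_\cS$ greedily, taking $\Delta_j-\Delta_{j-1}$ coordinates from the $j$-th server. Every server occupies every position once, so it contributes $\Delta$ coordinates in all, and $\mathbf C_i$ can select them.

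There are finitely many values of $V'$ and sets $\cS$. Over an extension field, one choice of the $\mathbf C_i$ therefore works for all of them. Each $\mathbf C_i$ has full row rank; let $\mathbf C_i'$ consist of $L_0-\Delta$ rows that complete it to an invertible matrix. Let $\mathbf D$ be a $P\times M$ matrix in which any $P$ columns are independent. Server $i$ sends
\[
\mathbf C_i\mathbf y_i^{[m]}\quad(m\in[M]),\qquad \sum_{m=1}^M \mathbf D_{p,m}\mathbf C_i'\mathbf y_i^{[m]}\quad(p\in[P]).
\]
Take the truthful answers of any $n$ servers. The first part determines their vectors $\mathbf y_i^{[m]}$ for all undesired $m$. After these are subtracted, the second part gives $\mathbf C'_i\mathbf y_i^{[m]}$ for all desired $m$. Hence the desired vectors $\mathbf y_i^{[m]}$ are known, and completeness gives the desired files. The scheme is correct by Lemma~\ref{lem:dec}, and
\[
R\ge\frac{PnL_0}{(N-U)(PL_0+(M-P)\Delta)}=\cR(\Delta/L_0).
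\]
\end{IEEEproof}

\section{A capacity-achieving scheme for folded Reed--Solomon storage}\label{sec:folded}

\begin{theorem}\label{thm:folded}
Suppose that $P\ge M/2$, that $T-1$ divides $n$, and that $\gamma=\gcd(K,\frac n{T-1})>1$. Then, with no restriction on the schemes,
\[
C=\frac{n}{N-U}\left(1+\frac{M-P}{P}\Big(\frac{K+T-1}{n}-\frac{K(T-1)}{n^2}\Big)\right)^{-1}.
\]
This rate is attained on the $s$-folded Reed--Solomon code with $s=\frac{n}{\gamma(T-1)}$, over any field with $q>sN$.
\end{theorem}

This section proves achievability, starting from a small case. The matching upper bound is Theorem~\ref{thm:converse}.

\subsection{An illustrative example for $(U,B,M,N,T,K)=(1,1,2,7,2,2)$}
Here $P=1$, $n=4$ and $s=2$. Take $\F_{17}$ with $\omega=3$. A block is a pair $(f,g)$ of polynomials of degree at most $3$, so $L_0=8$. Server $i$ stores their values at $\beta_i$ and $\omega\beta_i$.

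For each of its two points $x$, a server receives a point $z$ of the projective line. It outputs $f(x)+zg(x)$, which is read as $g(x)$ if $z=\infty$. Before randomization, the user assigns $z$ as follows.
\[
\begin{array}{c|cc}
 & x=\beta_i & x=\omega\beta_i\\ \hline
\text{undesired file} & z=\beta_i & z=\omega\beta_i\\
\text{desired file} & z=\omega\beta_i & z=\beta_i
\end{array}
\]
For each file, the user then applies one uniformly random M\"obius transformation to all the points $z$. This amounts to a change of basis of the pair $(f,g)$.

Two servers see four points for each file, and learn only their cross-ratio. A cross-ratio is unchanged when the first two points are exchanged and the last two are exchanged. So the queries are private.

The undesired outputs are values of the polynomial $f(x)+xg(x)$, of degree at most $4$. This pattern is $5$-aligned.

Suppose that the desired outputs vanish at four servers, and let $\Pi(y)$ be the product of $y-\beta_i$ over these servers. Then there are constants $b_0,b_1$ with
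\[
f(y)+\omega y\,g(y)=b_0\Pi(y),\qquad f(\omega y)+y\,g(\omega y)=b_1\Pi(y).
\]
The constant terms give $b_1=b_0$, and the coefficients of $y^4$ give $b_1=\omega^2b_0$. Hence $b_0=b_1=0$. It follows that $f+\omega xg=f+\omega^{-1}xg=0$, so $f=g=0$. The desired pattern is therefore complete.

By Lemma~\ref{lem:squeeze}, a file of $32$ symbols is retrieved with $13$ symbols from each of six servers. The rate is $16/39$, whereas the optimum for linear, full support-rank schemes is $16/42$~\cite{sz}.

\subsection{General achievable scheme}\label{sec:general}
Put
\[
\nu=\frac nt=\gamma s,\qquad r=st=\frac n\gamma,\qquad k=\frac K\gamma .
\]
Then $\nu>s$, $r\nu=sn$, $k\nu=sK$ and $k/r=K/n$. Let $\F$ be a sufficiently large extension of $\F_q$.
\begin{itemize}
\item \emph{Blocks.} A block consists of $\binom rk$ stripes. We view it as an alternating $k$-form $w(x)$ on $\F^r$ whose coefficients lie in $\F[x]_{<sK}$.

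\item \emph{Patterns.} For a nonzero $\mathbf v\in\F^r$, the contraction $\iota_{\mathbf v}$ inserts $\mathbf v$ as the first argument of a form. On $k$-forms it has rank $\binom{r-1}{k-1}$, and its kernel depends only on the line $\F\mathbf v$. For each line, fix a public linear map $\pi_{\mathbf v}$ onto $\F^{\binom{r-1}{k-1}}$ with this kernel. A family $(\mathbf v_x)_{x\in\Omega}$ of nonzero vectors then defines a pattern: for each $x\in\Omega_i$, server $i$ receives the line $\F\mathbf v_x$ and outputs $\pi_{\mathbf v_x}w(x)$. We have $d=s\binom{r-1}{k-1}$ and $L_0=sK\binom rk=nd$, as required.

\item \emph{Undesired files.} Let $\mathbf u_x=(1,x,\dots,x^{r-1})$.

\item \emph{Desired files.} Identify $\F^r$ with $\F[z]_{<s}\otimes\F^t$. For $x\in\Omega_i$, let $\lambda_x\in\F[z]_{<s}$ be the Lagrange polynomial that equals $1$ at $x$ and $0$ on the rest of $\Omega_i$. Let
\[
\mathbf v_x=\lambda_x\otimes\mathbf g_i,\qquad x\in\Omega_i,
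\]
where the vectors $\mathbf g_1,\dots,\mathbf g_N\in\F^t$ are given by Lemma~\ref{lem:g} below.

\item \emph{Queries.} Let $S$ be a uniformly random invertible $r\times r$ matrix over $\F$. Let $V$ be the pattern of $(S\mathbf v_x)_x$ and $V'$ the pattern of $(S\mathbf u_x)_x$. Apply Lemma~\ref{lem:squeeze} to $V$ and $V'$.
\end{itemize}

\subsection{Correctness, privacy and rate}
Multiplying all vectors by $S$ amounts to an invertible change of the block, followed by an invertible map on the output at each point $x$. So completeness and alignment need only be checked when $S$ is the identity. We start with the choice of the $\mathbf g_i$.

\begin{lemma}\label{lem:g}
There are vectors $\mathbf g_1,\dots,\mathbf g_N\in\F^t$, any $t$ of them independent, with the following property. If $\cS$ is a set of $n$ servers, $f(x)$ is a $1$-form on $\F^r$ with coefficients in $\F[x]_{<\nu}$, and $f(x)(\mathbf v_x)=0$ for all $x\in\Omega_\cS$, then $f=0$.
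\end{lemma}
\begin{IEEEproof}
For each $\cS$, this is a square linear system of size $sn=r\nu$. It suffices to show that its determinant is a nonzero polynomial in the $\mathbf g_i$. Split $\cS$ into $t$ groups of $\nu$ servers, and give the $j$-th unit vector to the servers of the $j$-th group. The system splits into one system for each group $\mathcal G$. We must show that if $f(x)$ is a linear form on $\F[z]_{<s}$ with coefficients in $\F[x]_{<\nu}$, and $f(x)(\lambda_x)=0$ for all $x\in\Omega_{\mathcal G}$, then $f=0$.

Consider the linear map
\[
(\F[x]_{<\nu-1})^{s+1}\to(\F[x]_{<\nu})^s,\qquad(\theta_0,\dots,\theta_s)\mapsto(\theta_{j+1}-x\theta_j)_{0\le j<s}.
\]
Its kernel consists of the tuples $\theta_j=x^j\theta_0$ and has dimension $\nu-1-s\ge0$. Its rank is therefore $s\nu$, so it is onto. Choose the $\theta_j$ with $f(x)(z^j)=\theta_{j+1}-x\theta_j$ for $0\le j<s$. Let $\theta(x)$ be the linear form $z^j\mapsto\theta_j(x)$ on $\F[z]_{<s+1}$. Then $f(x)(h)=\theta(x)\big((z-x)h\big)$ for all $h\in\F[z]_{<s}$. Write
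\[
\Gamma(z,y)=\prod_{a=0}^{s-1}(z-\omega^ay)=\sum_{j=0}^sc_jz^jy^{s-j},\qquad
\Theta(x,y)=\sum_{j=0}^sc_j\theta_j(x)y^{s-j}.
\]
For $x\in\Omega_i$, the polynomial $(z-x)\lambda_x$ is a nonzero multiple of $\Gamma(z,\beta_i)$. The hypothesis thus says that $\Theta(\omega^a\beta_i,\beta_i)=0$ for $i\in\mathcal G$ and $0\le a<s$. With $\Pi(y)=\prod_{i\in\mathcal G}(y-\beta_i)$, we obtain
\begin{equation}\label{eq:div}
\big(\Theta(\omega^ay,y)\big)_{0\le a<s}=\Pi(y)\sum_{l=0}^{s-2}\mathbf b_ly^l
\end{equation}
for some $\mathbf b_l\in\F^s$, since the left side has degree at most $\nu+s-2$.

Put $\boldsymbol\chi_j=(\omega^{aj})_{0\le a<s}$ for $0\le j\le\nu-2$. The order of $\omega$ is at least $sN\ge\nu$, so any $s$ of these vectors are independent. A monomial $x^jy^{j'}$ of $\Theta$ contributes a multiple of $\boldsymbol\chi_jy^{j+j'}$ to the left side of \eqref{eq:div}, and $0\le j'\le s$. Hence the coefficient of $y^e$ there is a combination of the $\boldsymbol\chi_j$ with $e-s\le j\le e$.

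We now divide by $\Pi$ in two ways. As $\Pi(0)\ne0$, division in increasing powers expresses $\mathbf b_l$ through the coefficients with $e\le l$. Division in decreasing powers expresses it through those with $e\ge l+\nu$. Therefore
\[
\mathbf b_l\in\operatorname{span}\{\boldsymbol\chi_0,\dots,\boldsymbol\chi_l\}\cap\operatorname{span}\{\boldsymbol\chi_{l+\nu-s},\dots,\boldsymbol\chi_{\nu-2}\}.
\]
The two lists are disjoint because $\nu>s$, and together they contain $s$ vectors. So $\mathbf b_l=0$ for every $l$.

It follows that each $x-\omega^ay$ divides $\Theta$. Comparing degrees in $y$ gives $\Theta(x,y)=p(x)\Gamma(x,y)$ for a polynomial $p$. Up to a sign and a power of $\omega$, the number $c_j$ is the Gaussian binomial coefficient $\binom sj_\omega$. It is nonzero because the order of $\omega$ exceeds $s$. Hence $\theta_j=x^jp(x)$ for all $j$, and $f=0$.
\end{IEEEproof}

The next lemma passes from $1$-forms to $k$-forms. It holds for any positive integers $\nu$ and $k\le r$.

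\begin{lemma}\label{lem:lift}
Let $\mathcal X\subseteq\F$ have $r\nu$ elements, and let $\mathbf v_x\in\F^r$ be nonzero for each $x\in\mathcal X$. Suppose that no nonzero $1$-form $f$ with coefficients in $\F[x]_{<\nu}$ satisfies $\iota_{\mathbf v_x}f(x)=0$ on $\mathcal X$. Then no nonzero $k$-form $w$ with coefficients in $\F[x]_{<k\nu}$ satisfies $\iota_{\mathbf v_x}w(x)=0$ on $\mathcal X$.
\end{lemma}
\begin{IEEEproof}
On $1$-forms with coefficients in $\F[x]_{<\nu}$, the map $f\mapsto(f(x)(\mathbf v_x))_{x\in\mathcal X}$ is injective, hence bijective. Let $e_1^*,\dots,e_r^*$ be the coordinate forms. For each $j$ we can therefore find a $1$-form
\[
f_j(x)=x^\nu e_j^*+\text{terms of lower degree}
\]
with $f_j(x)(\mathbf v_x)=0$ on $\mathcal X$. Their leading terms show that $f_1,\dots,f_r$ form a basis over $\F(x)$.

Let $w$ have coefficients in $\F[x]_{<k\nu}$ and satisfy $\iota_{\mathbf v_x}w(x)=0$ on $\mathcal X$. The wedge product of $w$ with any $r-k$ of the $f_j$ is an $r$-form whose single coefficient has degree less than $r\nu$. At $x\in\mathcal X$, every factor is annihilated by $\iota_{\mathbf v_x}$, so the product is too. An $r$-form on $\F^r$ annihilated by a nonzero vector is zero. The product thus vanishes at $r\nu$ points, and so it vanishes identically. This holds for all choices of $r-k$ basis elements, which forces $w=0$.
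\end{IEEEproof}

\begin{lemma}\label{lem:degree}
For $1\le k\le r$, there is a matrix $\mathbf B(x)$ with $\binom{r-1}{k-1}$ rows and polynomial entries of degree at most $r-k$ such that, on $k$-forms, $\ker\mathbf B(x)=\ker\iota_{\mathbf u_x}$ for every $x\in\F$.
\end{lemma}
\begin{IEEEproof}
For $0\le l<r$, let $\mathbf e_l(x)=(0,\dots,0,1,x,\dots,x^{r-1-l})$, with $l$ leading zeros. These vectors form a basis for every $x$, and $\mathbf e_0(x)=\mathbf u_x$. Let the rows of $\mathbf B(x)$ be the functionals
\[
\phi\longmapsto\phi\big(\mathbf u_x,\mathbf e_{l_2}(x),\dots,\mathbf e_{l_k}(x)\big),\qquad1\le l_2<\dots<l_k<r.
\]
The kernel is then as stated. Since $\mathbf u_y-\mathbf u_x=(y-x)\sum_{l\ge1}y^{l-1}\mathbf e_l(x)$, we have
\[
\phi(\mathbf u_x,\mathbf u_{y_2},\dots,\mathbf u_{y_k})=\prod_{j=2}^k(y_j-x)\sum_{l_2,\dots,l_k\ge1}y_2^{l_2-1}\cdots y_k^{l_k-1}\,\phi\big(\mathbf u_x,\mathbf e_{l_2}(x),\dots,\mathbf e_{l_k}(x)\big).
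\]
The left side has degree at most $r-1$ in $x$, and the product has degree $k-1$ in $x$. So every coefficient in the sum has degree at most $r-k$.
\end{IEEEproof}

\subsubsection{Correctness}
Let $\cS$ be a set of $n$ servers. By Lemma~\ref{lem:g}, we may apply Lemma~\ref{lem:lift} to $\mathcal X=\Omega_\cS$. As $k\nu=sK$, the only block whose outputs vanish on $\cS$ is zero. Hence $V$ is complete.

By Lemma~\ref{lem:degree}, $\pi_{\mathbf u_x}w(x)$ is an invertible transform of $\mathbf B(x)w(x)$. The entries of this vector are polynomials of degree less than
\begin{equation}\label{eq:deg}
sK+r-k=s\Big(K+t\Big(1-\frac Kn\Big)\Big)=sn\rho^*\le sn .
\end{equation}
By Remark~\ref{rem:poly}, $V'$ is $\Delta$-aligned with $\Delta=\binom{r-1}{k-1}sn\rho^*$. Lemma~\ref{lem:squeeze} now shows that the scheme is correct.

\subsubsection{Privacy}
Fix a set $\cT$ of $T$ servers. The families $(\mathbf u_x)$ and $(\mathbf v_x)$, $x\in\Omega_\cT$, each consist of $r+s$ vectors that span $\F^r$. Each therefore has an $s$-dimensional space of linear relations. We show that the two spaces agree after the vectors are rescaled.

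Put $\mu_x=\prod_{y\in\Omega_\cT\setminus\{x\}}(x-y)^{-1}$. By Lagrange interpolation, $\sum_{x\in\Omega_\cT}\mu_xp(x)=0$ whenever $\deg p\le r+s-2$. Hence
\[
\sum_{x\in\Omega_\cT}h(x)\,\mu_x\mathbf u_x=0\qquad\text{for all }h\in\F[z]_{<s}.
\]
Any $t$ of the $\mathbf g_i$ are independent, so there is a relation $\sum_{i\in\cT}\xi_i\mathbf g_i=0$ with all $\xi_i\ne0$. Since $\sum_{x\in\Omega_i}h(x)\lambda_x=h$ for every $i$,
\[
\sum_{i\in\cT}\sum_{x\in\Omega_i}h(x)\,\xi_i\mathbf v_x=h\otimes\sum_{i\in\cT}\xi_i\mathbf g_i=0\qquad\text{for all }h\in\F[z]_{<s}.
\]
In both cases we have found an $s$-dimensional space of relations, and hence all of them. Two spanning families with the same relations differ by an invertible linear map. So there is an invertible $S_0$ with $S_0(\xi_i\mathbf v_x)=\mu_x\mathbf u_x$ for all $i\in\cT$ and $x\in\Omega_i$. The servers receive only lines, and $SS_0\sim S$. Therefore $V_\cT\sim V'_\cT$, and the scheme is private.

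\subsubsection{Rate}
By \eqref{eq:deg} we have $\Delta/L_0=\rho^*$, so the scheme achieves $\cR(\rho^*)$.

\section{Converse bound}\label{sec:converse}

\begin{theorem}\label{thm:converse}
Every correct and private scheme satisfies
\[
R\le\frac{n}{N-U}\Big(1+\frac{\min(P,M-P)}{P}\,\rho^*\Big)^{-1}.
\]
In particular, $R\le\cR(\rho^*)$ when $P\ge M/2$. The only assumption on the storage is that each share $W_i^{[m]}$ is a function of $W^{[m]}$ with entropy at most $L/K$.
\end{theorem}

We will condition on the queries and answers of $T-1$ servers. What remains is private against single servers, but its data have an arbitrary distribution and no MDS structure. The following inequality covers this situation.

\begin{lemma}\label{lem:key}
Let $X$ be a finite random variable, and let $Y_1,\dots,Y_\ell$ be functions of $X$. Let $Q=(Q_1,\dots,Q_\ell)$ and $Q'=(Q'_1,\dots,Q'_\ell)$ be finite random tuples, each independent of $X$, with $Q_i\sim Q_i'$ for every $i$. For fixed functions $f_i$, put $A_i=f_i(Q_i,Y_i)$ and $A'_i=f_i(Q'_i,Y_i)$, and let $A$ and $A'$ be the corresponding tuples. If $X$ is a function of $(A',Q')$, then for every $\kappa\in[0,1]$,
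\begin{equation}\label{eq:key}
H(X|A,Q)\le(1-\kappa)^2H(X)+\kappa^2\sum_{i=1}^\ell H(Y_i|A_i,Q_i).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We reveal $X$ in stages, beginning with the information that the $Y_i$ store most redundantly.

Fix an integer $J\ge2$, put $p_j=j/J$, and let $Z_0$ be constant. For $j=1,\dots,J-1$ in turn, consider
\[
G_j(Z)=p_j\sum_iI(Y_i;Z|Z_{j-1})-I(X;Z|Z_{j-1}),
\]
where $Z$ ranges over all finite random variables jointly distributed with $(X,Z_{j-1})$. This functional is bounded above, and it vanishes for constant $Z$. Choose $Z^*$ with $G_j(Z^*)\ge0$ and $G_j(Z^*)\ge\sup G_j-J^{-2}$, and set $Z_j=(Z_{j-1},Z^*)$. Comparing $Z^*$ with $(Z^*,Z)$ and using the chain rule, we find that for every finite $Z$,
\begin{equation}\label{eq:opt}
p_j\sum_iI(Y_i;Z|Z_j)\le I(X;Z|Z_j)+J^{-2}.
\end{equation}
This also holds for $j=0$, since $p_0=0$. Finally, set $Z_J=(Z_{J-1},X)$. The construction involves only the law of $X$, so we may take $Z_J$ independent of $Q$ and of $Q'$.

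For $j\in[J]$, define the nonnegative numbers
\begin{align*}
h_j&=I(X;Z_j|Z_{j-1}), & \sigma_j&=\sum_iI(Y_i;Z_j|Z_{j-1}),\\
b_j&=I(A;Z_j|Z_{j-1},Q), & a_j&=\sum_iI(A_i;Z_j|Z_{j-1},Q).
\end{align*}
As $Z_J$ determines $X$, the chain rule gives
\begin{equation}\label{eq:sums}
\sum_jh_j=H(X),\qquad\sum_j(h_j-b_j)=H(X|A,Q),\qquad\sum_j(\sigma_j-a_j)=\sum_iH(Y_i|A_i,Q_i).
\end{equation}
We claim that for every $j\in[J]$,
\begin{align}
a_j&\le\sigma_j,\label{eq:c1}\\
\sum_{j'\ge j}(a_{j'}-h_{j'})&\ge0,\label{eq:c2}\\
h_j&\le p_j\sigma_j,\label{eq:c3}\\
b_j&\ge p_{j-1}a_j-J^{-2}.\label{eq:c4}
\end{align}

Inequality \eqref{eq:c1} is data processing. For \eqref{eq:c2}, note that $H(A_i|Z_{j-1},Q)$ depends on the law of $Q$ only through the law of $Q_i$. Hence
\[
\sum_{j'\ge j}a_{j'}=\sum_iH(A_i|Z_{j-1},Q)=\sum_iH(A'_i|Z_{j-1},Q')\ge H(A'|Z_{j-1},Q')\ge H(X|Z_{j-1})=\sum_{j'\ge j}h_{j'}.
\]
For $j<J$, inequality \eqref{eq:c3} is the condition $G_j(Z^*)\ge0$. For $j=J$, it follows from $h_J\le a_J\le\sigma_J$.

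To prove \eqref{eq:c4}, let $\widetilde Z$ be a copy of $Z_j$ over $(Z_{j-1},Q,A)$. That is, given this triple, $\widetilde Z$ has the same conditional law as $Z_j$ and is independent of $X$. Put $Z=(Q,\widetilde Z)$. Since $Q$ is independent of $(X,Z_{j-1})$ and $A$ is a function of $(X,Q)$,
\begin{align*}
I(X;Z|Z_{j-1})&=I(X;\widetilde Z|Z_{j-1},Q)=I(A;\widetilde Z|Z_{j-1},Q)=b_j,\\
\sum_iI(Y_i;Z|Z_{j-1})&=\sum_iI(Y_i;\widetilde Z|Z_{j-1},Q)\ge\sum_iI(A_i;\widetilde Z|Z_{j-1},Q)=a_j.
\end{align*}
Now \eqref{eq:opt}, with $j-1$ in place of $j$, gives \eqref{eq:c4}.

Put $\zeta_j=\max(0,p_j-\kappa^2)$. We next show that
\begin{equation}\label{eq:step}
p_ja_j+\kappa^2(\sigma_j-a_j)\ge(2\kappa-\kappa^2)h_j+\zeta_j(a_j-h_j).
\end{equation}
If $p_j<\kappa^2$, then $\zeta_j=0$. By \eqref{eq:c1} and \eqref{eq:c3}, the left side is at least $p_j\sigma_j\ge h_j$, which suffices. If $p_j\ge\kappa^2$, then \eqref{eq:step} reduces to $\kappa^2\sigma_j\ge(2\kappa-p_j)h_j$. This follows from \eqref{eq:c3} and $\kappa^2/p_j+p_j\ge2\kappa$.

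The $\zeta_j$ are nonnegative and nondecreasing. Summation by parts and \eqref{eq:c2} therefore give $\sum_j\zeta_j(a_j-h_j)\ge0$. Sum \eqref{eq:step} over $j$, and use \eqref{eq:c4} and $\sum_ja_j\le\ell H(X)$. We get
\[
\sum_jb_j+\kappa^2\sum_j(\sigma_j-a_j)\ge(2\kappa-\kappa^2)H(X)-\frac{\ell H(X)+1}{J}.
\]
Substituting \eqref{eq:sums} and letting $J\to\infty$ proves \eqref{eq:key}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Let $X$ consist of the last $\min(P,M-P)$ files, let $\bar X$ consist of the others, and put $\Lambda=H(X)$. Let $Y_i$ be the shares of $X$ at server $i$, so that $H(Y_i)\le\Lambda/K$. Write $Q,A$ for the queries and truthful answers under the demand $[P]$, whose files lie in $\bar X$. Write $Q',A'$ for those under the demand $[M-P+1:M]$, whose files include $X$.

Fix a set $\cS$ of $n$ servers. By Lemma~\ref{lem:dec},
\begin{equation}\label{eq:first}
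\sum_{i\in\cS}H(A_i)\ge I(\bar X;A_\cS|Q)+I(X;A_\cS|\bar X,Q)\ge PL+\Lambda-H(X|A_\cS,\bar X,Q).
\end{equation}
For $\mathcal I\subseteq\cS$, put $\varphi(\mathcal I)=H(A'_{\mathcal I}|\bar X,Q')=H(A'_{\mathcal I}|\bar X,Q'_{\mathcal I})$. Lemma~\ref{lem:dec} gives $\varphi(\cS)=\Lambda$. By Han's inequality~\cite{ct}, the average of $\varphi(\mathcal I)$ over the subsets of size $j$ is at least $j\Lambda/n$.

Now let $\mathcal I\subseteq\cS$ have size $t$, and put $O=(\bar X,Q_{\mathcal I},A_{\mathcal I})$ and $O'=(\bar X,Q'_{\mathcal I},A'_{\mathcal I})$. By privacy, $(X,O)\sim(X,O')$. Fix a value $o$, and compare the two conditional laws given $O=o$ and given $O'=o$.
\begin{itemize}
\item The law of $X$ is the same in both.
\item In both, $X$ is independent of the queries. Indeed, once the queries of $\mathcal I$ are fixed, the rest of the conditioning is an event that concerns only the files.
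\item For $i\in\cS\setminus\mathcal I$, the laws of $Q_i$ and $Q'_i$ agree, by privacy for $\mathcal I\cup\{i\}$.
\item Given $O'=o$, the queries and answers of $\cS\setminus\mathcal I$ determine $X$, by Lemma~\ref{lem:dec}.
\end{itemize}
So Lemma~\ref{lem:key} applies to the servers in $\cS\setminus\mathcal I$. Averaging over $o$ gives
\begin{align*}
H(X|A_\cS,\bar X,Q)&\le(1-\kappa)^2H(X|O)+\kappa^2\sum_{i\in\cS\setminus\mathcal I}H(Y_i|A_i,Q_i,O)\\
&\le(1-\kappa)^2\big(\Lambda-\varphi(\mathcal I)\big)+\kappa^2\sum_{i\in\cS\setminus\mathcal I}\Big(\frac\Lambda K-\varphi(\{i\})\Big).
\end{align*}
In the second line we used $H(X|O)=H(X|O')$ and
$H(Y_i|A_i,Q_i,O)\le H(Y_i|A_i,Q_i,\bar X)=H(Y_i)-\varphi(\{i\})$.
Average over $\mathcal I$ and take $\kappa=K/n$. Then
\[
H(X|A_\cS,\bar X,Q)\le(n-t)\Lambda\Big(\frac{(1-\kappa)^2}{n}+\kappa^2\Big(\frac1K-\frac1n\Big)\Big)=\frac{n-t}{n}(1-\kappa)\Lambda=(1-\rho^*)\Lambda .
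\]
By \eqref{eq:first}, $\sum_{i\in\cS}H(A_i)\ge PL+\rho^*\Lambda$. Finally, as in~\cite{sz}, we average over all $n$-subsets $\cS$ of $N-U$ responding servers and obtain $D\ge\frac{N-U}{n}(PL+\rho^*\Lambda)$.
\end{IEEEproof}

This bound and the scheme of Section~\ref{sec:folded} establish Theorem~\ref{thm:folded}.

\section{Extension to GRS-coded storage}
We now turn to the storage codes of~\cite{sz}. Put
\begin{equation}\label{eq:bar}
\bar\rho=\frac Kn+\frac{t(n-K)}{n(n-1)}=\rho^*+\frac{t(n-K)}{n^2(n-1)}<\rho^*+\frac1n .
\end{equation}

\begin{theorem}\label{thm:grs}
Let $P\ge M/2$, and fix any $[N,K]$ GRS storage code.
\begin{enumerate}
\item[(a)] If $n$ divides $K(T-1)$, then the capacity of this code and the capacity $C$ both equal $\cR(\rho^*)$.
\item[(b)] For all $K<n$ and $2\le T\le n$, both capacities lie between $\cR(\bar\rho)$ and $\cR(\rho^*)$. The ratio of these two bounds is less than $1+1/n$.
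\end{enumerate}
\end{theorem}

The upper bounds are Theorem~\ref{thm:converse}, and the ratio follows from \eqref{eq:bar}. It remains to construct the schemes.

\subsection{Achievable scheme when $n$ divides $K(T-1)$}
Let $\F$ be a large extension of $\F_q$ and put $\epsilon=1/|\F|$. Constants in $O(\cdot)$ depend only on $N$ and $M$. The number $e=t(n-K)/n$ is an integer, and $K+e=n\rho^*$.

\begin{lemma}\label{lem:generic}
Let $\mathcal I$ be a set of servers, and let $b\le n$ and $c$ be positive integers with $b|\mathcal I|=nc$. For $i\in\mathcal I$, let the $\mathbf H_i$ be independent and uniformly random $b\times n$ matrices of rank $b$. With probability $1-O(\epsilon)$, no nonzero $\mathbf w\in(\F[x]_{<c})^n$ satisfies $\mathbf H_i\mathbf w(\alpha_i)=0$ for all $i\in\mathcal I$.
\end{lemma}
\begin{IEEEproof}
The system is square. Let the servers take $b$ coordinates each, running cyclically through $[n]$, and let $\mathbf H_i$ select the coordinates of server $i$. Every coordinate is then evaluated at $c$ distinct points, so the system is nonsingular. Its determinant is thus a nonzero polynomial of degree at most $N^2$ in the entries of the $\mathbf H_i$. Apply the Schwartz--Zippel lemma, and note that a uniformly random matrix has full rank with probability $1-O(\epsilon)$.
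\end{IEEEproof}

A block consists of $n$ stripes, written as $\mathbf w\in(\F[x]_{<K})^n$. Thus $L_0=nK$ and $d=K$. A pattern gives server $i$ a $K$-dimensional subspace $E_i\subseteq\F^n$. The server multiplies $\mathbf w(\alpha_i)$ by the reduced row echelon basis of $E_i$.
\begin{itemize}
\item For $V$, choose the $E_i$ independently and uniformly, and condition on completeness. By Lemma~\ref{lem:generic} with $b=c=K$, this event has probability $1-O(\epsilon)$.
\item For $V'$, choose a uniformly random $K\times n$ matrix $\mathbf G(x)$ of polynomials of degree at most $e$. Condition on every $\mathbf G(\alpha_i)$ having rank $K$, which has probability $1-O(\epsilon)$. Let $E_i$ be the row space of $\mathbf G(\alpha_i)$.
\end{itemize}
The entries of $\mathbf G(x)\mathbf w(x)$ have degree less than $K+e$. By Remark~\ref{rem:poly}, $V'$ is $\Delta$-aligned with $\Delta/L_0=\rho^*$.

We show that $V'_\cT$ is nearly uniform for every set $\cT$ of size $T$. Call $(E_i)_{i\in\cT}$ \emph{good} if no nonzero vector $\mathbf g\in(\F[x]_{<e})^n$ satisfies $\mathbf g(\alpha_i)\in E_i$ for $t$ of the indices $i\in\cT$. Apply Lemma~\ref{lem:generic} with $b=n-K$ and $c=e$ to parity-check matrices of the $E_i$. It shows that a fraction $1-O(\epsilon)$ of all tuples are good.

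For a good tuple, consider the vectors $\mathbf g$ of degree at most $e$ with $\mathbf g(\alpha_i)\in E_i$ for all $i\in\cT$. They form a space of dimension at least $n(e+1)-T(n-K)=K$. For each $i\in\cT$, evaluation at $\alpha_i$ is injective on this space: a nonzero element of the kernel, divided by $x-\alpha_i$, would contradict goodness. So the space has dimension $K$ and maps onto every $E_i$. Exactly $|\mathrm{GL}_K(\F)|$ matrices $\mathbf G(x)$ therefore produce the tuple. Before conditioning, its probability is
\[
|\mathrm{GL}_K(\F)|\,|\F|^{-Kn(e+1)}=(1-O(\epsilon))\,|\F|^{-TK(n-K)}.
\]
The total number of tuples is $(1+O(\epsilon))|\F|^{TK(n-K)}$. Hence $V'_\cT$, like $V_\cT$, is within total variation distance $O(\epsilon)$ of uniform.

Lemma~\ref{lem:squeeze} gives a correct scheme of rate at least $\cR(\rho^*)$ that is private up to distance $O(\epsilon)$. The next lemma, proved in the Appendix, makes the privacy exact.

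\begin{lemma}\label{lem:exact}
Suppose that in a correct scheme, the queries of any $T$ servers under any two demands are within total variation distance $\epsilon$. If $\epsilon$ is sufficiently small in terms of $N$ and $M$, then there is a correct and private scheme for the same storage. It uses the old queries and one more query $*$, to which a server replies with everything it stores. The query $*$ occurs with probability $O(\epsilon)$.
\end{lemma}

The entropy of a new answer is at most the old answer length, plus $O(\epsilon)L$, plus one bit for the type of the answer. As $|\F|\to\infty$, the last two terms are $o(L)$. The rates thus approach $\cR(\rho^*)$, which proves Theorem~\ref{thm:grs}(a).

\subsection{Achievable scheme for all parameters}
Use the blocks and patterns of Section~\ref{sec:general} with $s=1$, $r=n$ and $k=K$, so that $L_0=n\binom{n-1}{K-1}$. For desired and undesired files take, respectively,
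\[
\mathbf v_x=(1,x,\dots,x^{n-1}),\qquad\mathbf v'_x=(1,x,\dots,x^{T-1},0,\dots,0),
\]
multiplied by a uniformly random invertible matrix. In both families any $T$ vectors are independent, so $V_\cT\sim V'_\cT$. Any $n$ of the $\mathbf v_x$ are independent, so $V$ is complete by Lemma~\ref{lem:lift} with $\nu=1$.

Write a $K$-form as $\sum_{\mathcal I}\phi_{\mathcal I}\wedge e^*_{\mathcal I}$. Here $\mathcal I\subseteq[T+1:n]$, the form $e^*_{\mathcal I}$ is the wedge product of the coordinate forms in $\mathcal I$, and $\phi_{\mathcal I}$ is a $j$-form in the first $T$ coordinates, with $j=K-|\mathcal I|$. Contraction with $\mathbf v'_x$ acts on each $\phi_{\mathcal I}$ separately. By Lemma~\ref{lem:degree}, a term with $1\le j\le T$ yields $\binom{T-1}{j-1}$ polynomials of degree less than $K+T-j\le n$. Hence $V'$ is $\Delta$-aligned with
\[
\Delta=\sum_{j}\binom{n-T}{K-j}\binom{T-1}{j-1}(K+T-j)=K\binom{n-1}{K-1}+t\binom{n-2}{K-1}=\bar\rho L_0 .
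\]
Here we used $(T-j)\binom{T-1}{j-1}=t\binom{T-2}{j-1}$ and Vandermonde's identity. Lemma~\ref{lem:squeeze} now proves Theorem~\ref{thm:grs}(b).

\begin{remark}
For $M=2$ and $U=B=0$, the rate $\cR(\bar\rho)$ equals that of~\cite{stxz} when $T=2$, and that of~\cite{sj3} when $K=N-1$. The scheme above carries their approach to all $T$, $U$ and $B$ with zero error.
\end{remark}

\subsection{Two consequences}
The first consequence is immediate from Theorem~\ref{thm:grs}(b).

\begin{corollary}
Fix $M$ and $P\ge M/2$. If $n\to\infty$ with $K/n\to\kappa$ and $T/n\to\tau$, then
\[
\frac{N-U}{n}\,C\longrightarrow\Big(1+\frac{M-P}{P}(\kappa+\tau-\kappa\tau)\Big)^{-1}.
\]
The same holds for the capacities of any sequence of GRS codes.
\end{corollary}

The second bounds what the two restrictions in~\cite{sz} can cost, for any number of files.

\begin{corollary}
Let $P=1$, $M\ge2$ and $n\ge KT$. Then $C$ exceeds the rate $\frac{n}{N-U}(1+\rho_0+\cdots+\rho_0^{M-1})^{-1}$ of~\cite{sz} by at most $\frac54\rho_0^2$.
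\end{corollary}
\begin{IEEEproof}
That rate is at least $\frac n{N-U}(1-\rho_0)$. By Theorem~\ref{thm:converse},
$C\le\frac n{N-U}(1+\rho^*)^{-1}\le\frac n{N-U}(1-\rho^*+\rho_0^2)$. Finally, $\rho_0-\rho^*=Kt/n^2\le\rho_0^2/4$.
\end{IEEEproof}

\section{Conclusion}
We proved a converse for U-B-MDS-TPIR that needs neither linearity nor full support-rank. For $P\ge M/2$, it determines the capacity within a factor $1+1/n$. It is exact when $n$ divides $K(T-1)$, and also when $T-1$ divides $n$ and $\gcd(K,\frac n{T-1})>1$. In the second family the capacity is attained on folded Reed--Solomon codes.

The exact capacity remains open in general outside these families, for example when $T=2$ and $K$ is coprime to $n$ with $2\le K\le n-2$. It also remains open for $P<M/2$, where a version of Lemma~\ref{lem:key} that can be iterated over the files would be a natural first step.

\appendix
We prove Lemma~\ref{lem:exact}. The argument is in the spirit of the correction of almost $k$-wise independent distributions in~\cite{agm}.

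Let $\mu_\cP$ be the law of the query tuple under the demand $\cP$. Call an assignment of queries to at most $T$ servers \emph{safe} if it has positive probability under every demand. Any restriction of a safe assignment is safe. Under $\mu_\cP$, the queries of a given set of $T$ servers are unsafe with probability at most $\binom MP\epsilon$. Let $\mu'_\cP$ be $\mu_\cP$ conditioned on the event that the queries of every set of $T$ servers are safe. The marginals of the $\mu'_\cP$ on at most $T$ servers are still within $O(\epsilon)$ of each other.

Pad a safe assignment with $*$ at all other servers. For any demand $\cP$, the result arises from a tuple in the support of $\mu_\cP$ by replacing some queries with $*$. An answer to $*$ determines the answer to any other query. So the padded tuple satisfies the condition of Lemma~\ref{lem:dec} for every demand.

Let $\delta_a$ denote the point mass at $a$, and define the signed measure
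\[
\Phi_\cP=\sum_{\mathcal I\subseteq[N],\ |\mathcal I|\le T}\ \mathbb E_{Q\sim\mu'_\cP}\Big[\bigotimes_{i\in\mathcal I}(\delta_{Q_i}-\delta_*)\otimes\bigotimes_{i\notin\mathcal I}\delta_*\Big].
\]
The same sum over all $\mathcal I\subseteq[N]$ equals $\mu'_\cP$. A term with $|\mathcal I|>T$ has zero marginal on every set of $T$ servers, because a factor of total mass zero is summed out. Thus $\Phi_\cP$ and $\mu'_\cP$ have the same marginals on $T$ servers. Moreover, $\Phi_\cP$ is supported on padded safe assignments. It depends linearly on the marginals of $\mu'_\cP$ on at most $T$ servers, so any two of the $\Phi_\cP$ are within $O(\epsilon)$ in $\ell_1$ norm.

Let $\Psi$ be the pointwise maximum of the $\Phi_\cP$. Then $\Psi-\Phi_\cP$ is a nonnegative measure of mass $O(\epsilon)$ on padded safe assignments. Under the demand $\cP$, draw the queries from the normalization of
\[
\mu'_\cP+(\Psi-\Phi_\cP).
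\]
The total mass of this measure and its marginals on $T$ servers are those of $\Psi$, so the scheme is private. Every tuple in its support satisfies the condition of Lemma~\ref{lem:dec}, so the scheme is correct. The query $*$ occurs only in the second summand, which has mass $O(\epsilon)$. \hfill\IEEEQED

\end{document}
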